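# Denumerable state semi-Markov decision processes: which moments of the return time and cost are controlled by the stationary policies?

Claude

*Autonomous unpublished manuscript*

Let $R$ be the total non-negative cost incurred until the first return to a given set in a denumerable state decision model. It is classical that the supremum of $ER$ over all policies equals the supremum over the stationary policies. This paper determines the pairs $\varphi,\psi$ for which, in every model, the supremum of $E\varphi(R)$ over all policies is at most a fixed multiple of the supremum of $E\psi(R)$ over the stationary policies. The functions considered are convex and superlinear, start at the origin with slope one, and satisfy a doubling condition. If $\varphi'$ and $\psi'$ first reach $2^k$ at $t_k$ and $s_k$, the necessary and sufficient condition is that $\sum_k\exp(-t_{k+d}/s_k)$ converges for some $d$. In particular, bounds on $ER(\log R)^a$ pass from the stationary policies to all policies, whereas bounds on $ER^p$ with $p>1$ pass only after division by $(\log\log R)^{p-1}$.

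*Keywords:* semi-Markov decision processes; denumerable state space; recurrence conditions; moments of return times; stationary policies.

## 1. Introduction

We use the decision model of Federgruen, Hordijk and Tijms [8]. The state space $I$ is denumerable and each state $i$ has a compact metric action set $A(i)$. Action $a$ in state $i$ costs $c(i,a)$, lasts a mean time $\tau(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. These data need only be Borel measurable in $a$.

Write $X_n$ and $a_n$ for the $n$th state and action. A policy $\pi$ may randomise and may use all earlier states and actions. The stationary policies are identified with the elements $f$ of $F=\prod_i A(i)$. Expectation under $\pi$ from the initial state $i$ is denoted by $E_{i,\pi}$. Given a set $K\subset I$ and a measurable function $r(i,a)\in[0,\infty)$, put

$$N=\inf\{n\ge1\mid X_n\in K\},\qquad R=\sum_{n=0}^{N-1}r(X_n,a_n).$$

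The average cost theory in [8] starts from the hypothesis that, for some finite $K$, the quantity $\sup_fE_{i,f}R$ is finite for $r=\tau$ and for $r=|c|$. This hypothesis mentions only stationary policies, although the conclusions concern all policies. The link is the identity

$$\sup_\pi E_{i,\pi}R=\sup_{f\in F}E_{i,f}R\tag{1}$$

from positive dynamic programming, cf. [8, Lemma 2] and [4, 10, 15]. Finer statements about an arbitrary policy, such as martingale limit theorems along the visits to $K$, call for more than a first moment. We therefore ask which higher moments of $R$ can still be verified on the stationary policies alone.

Recurrence conditions have been compared in detail for first moments and uniform integrability [6, 10] and for geometric recurrence [7]. Between these cases the method behind (1) is not available. Exponential utilities have an optimality equation on the original state space [11], but a general utility requires the accumulated cost as a second state variable [2]. Marthe, Garivier and Vernade [14] show that linear and exponential utilities are essentially the only continuous criteria that backward recursion optimises exactly. Mannor and Tsitsiklis [13] give mean-variance problems in which knowledge of the accumulated cost helps. These results concern exact optimality and do not decide whether a moment bound survives. For an uncontrolled chain, Aurzada et al. [1] answered the analogous question of which moments of the return time pass from one state to another.

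We shall consider the following class of functions.

**Assumption 1.** We have $\varphi(t)=\int_0^t\varphi'(s)\,ds$, where $\varphi'$ is non-decreasing, right-continuous and unbounded, $\varphi'(0)=1$, and $\varphi'(2t)\le D\varphi'(t)$ for some constant $D$ and all $t\ge0$. The function $\psi$ has the same properties.

For $k\ge1$ define

$$t_k=\min\{t\mid\varphi'(t)\ge2^k\},\qquad s_k=\min\{t\mid\psi'(t)\ge2^k\}.$$

Under Assumption 1 we prove that

$$\sup_\pi E_{i,\pi}\varphi(R)\le C\sup_{f\in F}E_{i,f}\psi(R)\tag{2}$$

holds with one constant $C$ for all models and all $K$, $r$ and $i$ if and only if

$$\sum_{k=1}^\infty\exp(-t_{k+d}/s_k)<\infty\quad\text{for some integer }d\ge0.\tag{3}$$

When (3) fails, even finiteness is lost, already for the return time in a model with two actions that satisfies all assumptions of [8]. For $\varphi=\psi$ the criterion admits $t(\log t)^a$ and excludes every power $t^p$ with $p>1$. On the scale considered in Theorem 3, the boundary lies at $t^{1+1/\log\log\log t}$.

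In Section 2 we derive (2) from (3) by building a stationary policy in stages, one for each slope $2^k$. Three known devices are adapted there: the fixed charges of impulse control [3], the absorption argument for moderate functions [5], and the choice of a slowly expanding set in a nested family [12]. In Section 3 we prove that (3) is necessary, using a ladder in the spirit of Fisher and Ross [9], and we work out the special cases.

## 2. Construction of a stationary policy

We begin with some consequences of Assumption 1, which apply to $\psi$ as well. The numbers $t_k$ are positive and tend to infinity. The function $\varphi$ is superadditive, and

$$\varphi(t)\ge t,\qquad\varphi(t)\ge2^k(t-t_k).\tag{4}$$

Since $\varphi(t/8)\ge(t/16)\varphi'(t/16)$, the constant $C_0=16D^4$ satisfies

$$t\varphi'(t)\le C_0\varphi(t/8),\qquad\text{and hence}\qquad\varphi(\theta t)\le\theta^{C_0}\varphi(t)\quad\text{for }\theta\ge1.\tag{5}$$

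The doubling condition also shows that for any $\theta$ there is an integer $b\ge 1$ with $t_{k+b}\ge\theta t_k$ for all $k$. In this section we fix $b$ such that

$$t_{k+b}\ge8C_0t_k\quad\text{for all }k\ge1,\tag{6}$$

and we put $y_k=2^kt_k$.

By a *finite model* we mean a model with finitely many states and actions and one extra absorbing state $\partial$, which every action reaches in one step with positive probability. In such a model $R$ is the sum of the $r(X_n,a_n)$ until absorption. All functions are taken to vanish at $\partial$.

**Lemma 1.** *If (2) holds with the constant $C$ in all finite models, with $\pi$ restricted to the non-randomised policies, then it holds with the same constant in general.*

**Proof.** Let $z$ be smaller than the left side of (2). By monotone convergence, some policy gives an expectation larger than $z$ when only the first $h$ steps are counted, for some finite $h$. By backward induction on the state and the accumulated cost, we may take this policy non-randomised. Its expectation is then a countable sum of non-negative terms, one for each sequence of states visited before step $\min(N,h)$. Keep finitely many terms with sum larger than $z$.

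Retain only the states and actions that occur in these sequences. Redirect to $\partial$ all transitions into $K$ or into a discarded state. Multiply the other transition probabilities by $\beta<1$ and send the missing mass to $\partial$. For $\beta$ close to one, the left side of (2) exceeds $z$ in this finite model.

Extend a stationary policy of the finite model arbitrarily to $I$. The finite process is then a killed version of the original one, so its total cost is stochastically smaller. Hence the right side of (2) has not increased. ∎

For the rest of this section we fix a finite model and an initial state $x_0$, and all policies are non-randomised. For any one-step reward, of either sign, one stationary policy maximises the expected total reward from all states.

Let $R_n$ be the cost of the first $n$ steps, and write $P_av(x)=\sum_jp_{xj}(a)v(j)$. In sums over $n$ we omit the argument $(X_n,a_n)$. The letter $\sigma$ denotes a stopping time with values in $\{0,1,\dots,\infty\}$, and $X_\infty=\partial$. Define the finite functions

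$$u(x)=\sup_\pi E_{x,\pi}R=\max_fE_{x,f}R,\qquad V(x)=\sup_\pi E_{x,\pi}\varphi(R).$$

Jensen's inequality and the superadditivity of $\varphi$ give

$$\varphi(u(x))\le V(x),\qquad E_{x,\pi}\{\varphi(R_\sigma)+V(X_\sigma)\}\le V(x).\tag{7}$$

We first compare $V$ with a problem in which the controller may at any time pay $y_k$ for the right to earn $2^kr$ per step during a period of his choice. Fix an integer $k_0\ge1$, to be specified later.

**Lemma 2.** *There is a function $Z\ge0$ such that*

$$\delta(x,a)=Z(x)-P_aZ(x)\qquad\text{and}\qquad G_k(x)=\sup_{\pi,\sigma}E_{x,\pi}\sum_{n<\sigma}(2^kr-\delta)$$

*have the following properties.*

(a) *$\delta\ge0$, and $G_k\le y_k$ for all $k\ge k_0$. The set $\Gamma_k=\{x\mid G_k(x)=y_k\}$ is empty for all large $k$.*

(b) *There is an $f^*\in F$ such that, for each $x$, either $\delta(x,f^*(x))=0$, or $x\in\Gamma_k$ and $\delta(x,f^*(x))\le2^kr(x,f^*(x))$ for some $k\ge k_0$.*

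(c) *$V\le2^{k_0+b+1}u+2^{b+2}Z$.*

**Proof.** Consider the monotone operator

$$Tv(x)=\max\Big\{\max_aP_av(x),\ \sup_{k\ge k_0}\ \sup_{\pi,\sigma}\big[E_{x,\pi}\{2^kR_\sigma+v(X_\sigma)\}-y_k\big]\Big\}.$$

By (4) and (7) it maps $\{v\mid0\le v\le V\}$ into itself, so it has a fixed point $Z$ there by Tarski's theorem. We have

$$E_{x,\pi}\sum_{n<\sigma}\delta=Z(x)-E_{x,\pi}Z(X_\sigma).\tag{8}$$

Thus the equation $Z=TZ$ reads

$$\max\Big\{-\min_a\delta(x,a),\ \sup_{k\ge k_0}\big(G_k(x)-y_k\big)\Big\}=0.$$

Moreover $G_k-y_k\le2^k(u-t_k)\to-\infty$. This proves (a), and shows that a state lying in no $\Gamma_k$ has an action with $\delta=0$.

Let $x\in\Gamma_k$. Since $G_k(x)=y_k>0$, conditioning on the first step gives an action $a$ with

$$y_k=2^kr(x,a)-\delta(x,a)+P_aG_k(x)\le2^kr(x,a)-\delta(x,a)+y_k.$$

This proves (b).

To prove (c), fix $x$ and $\pi$, and put $\sigma_k=\inf\{n\mid R_{n+1}>t_{k+b}\}$. This is a stopping time because $\pi$ is non-randomised. For $n<\sigma_k$ we have $\varphi(R_{n+1})-\varphi(R_n)\le2^{k+b}r(X_n,a_n)$. Hence

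$$\varphi(R)\le2^{k_0+b}R+2^{b+1}\sum_{k\ge k_0}\ \sum_{\sigma_k\le n<\sigma_{k+1}}2^kr.$$

Apply the bound $G_k\le y_k$ at time $\sigma_k$, and then (8) with $\sigma=\infty$. We obtain

$$E_{x,\pi}\varphi(R)\le2^{k_0+b}u(x)+2^{b+1}Z(x)+2^{b+1}\sum_{k\ge k_0}y_kP_{x,\pi}\{R>t_{k+b}\}.$$

By (5) and (6),

$$2^{b+1}\sum_ky_k\mathbf 1\{R>t_{k+b}\}\le\frac{R}{4C_0}\sum_k2^{k+b}\mathbf 1\{R>t_{k+b}\}\le\frac{R\varphi'(R)}{2C_0}\le\frac{\varphi(R)}2.$$

Moving this term to the left side gives (c). ∎

The policy $f^*$ is not yet good enough. It may stay in $\Gamma_k$ too briefly for $\psi$ to reach a slope comparable with $2^k$. The next lemma modifies a stationary policy on a suitable set, and secures a gain proportional to the probability of entering that set. For a set $B$, let $P_f[B]$ be the probability that $X_n\in B$ for some $n\ge0$ under $f$, starting from $x_0$.

**Lemma 3.** *Let $\rho(x,a)$ be any one-step reward, and let $W$ be its expected total under $f\in F$. Let $\lambda,y>0$, let $J\ge1$ be an integer, and put*

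$$H(x)=\sup_{\pi,\sigma}E_{x,\pi}\Big\{\sum_{n<\sigma}(\rho+\lambda r)+W(X_\sigma)\Big\}-W(x).$$

*Then there are a set $B\supset\{H\ge y/2\}$ and a policy $f'\in F$, equal to $f$ outside $B$, with the following property. The expected total $W'$ of the reward $\rho+\lambda r\mathbf 1_B$ under $f'$ satisfies $W'\ge W$ and*

$$W'(x_0)-W(x_0)\ge\frac y{12J}\Big(P_f[B]-3^{1-J}P_f[H\ge y/4]\Big).\tag{9}$$

**Proof.** For $0\le j\le J$ put

$$h_j=\frac y2-\frac{jy}{4J},\qquad q_j=P_f[H\ge h_j].$$

There is a $j<J$ with

$$q_{j+1}\le3q_j+3^{1-J}q_J.\tag{10}$$

Indeed, if $q_{j+1}>3q_j$ for all $j<J$, then $q_1\le3^{1-J}q_J$ and we may take $j=0$.

Fix such a $j$ and let $B=\{H\ge h_{j+1}\}$. Consider the model in which only the action $f(x)$ is allowed for $x\notin B$. Let $f'$ be a stationary optimal policy in this model for the reward $\rho+\lambda r\mathbf 1_B$, with value $W'$. Since $f$ is allowed, $W'\ge W$.

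Let $H(x)\ge h_j$. Given $\pi$ and $\sigma$, let $\sigma'$ be the minimum of $\sigma$ and the first exit time from $B$. On $\{\sigma'<\sigma\}$ we have $H(X_{\sigma'})<h_{j+1}$. Conditioning at $\sigma'$ therefore gives

$$E_{x,\pi}\Big\{\sum_{n<\sigma}(\rho+\lambda r)+W(X_\sigma)\Big\}\le E_{x,\pi}\Big\{\sum_{n<\sigma'}(\rho+\lambda r\mathbf 1_B)+W(X_{\sigma'})\Big\}+h_{j+1}.$$

The expectation on the right is at most $W'(x)$, because the policy that uses $\pi$ before $\sigma'$ and $f$ afterwards is allowed. Taking the supremum, we find

$$W'(x)-W(x)\ge H(x)-h_{j+1}\ge\frac y{4J}.$$

Finally, $W'-W$ is non-negative, and the optimality equation for $W'$ shows that it is superharmonic under $f$. Stopping at the first visit to $\{H\ge h_j\}$ yields $W'(x_0)-W(x_0)\ge q_jy/(4J)$. Together with (10) this proves (9). ∎

We can now prove the inequality.

**Theorem 1.** *Suppose that Assumption 1 and condition (3) hold. Then there is a constant $C$, depending only on $\varphi$ and $\psi$, such that (2) holds in every model for all $K$, $r$ and $i$.*

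**Proof.** For $k>d$ put $J_k=\lceil t_k/s_{k-d}\rceil$. By (3) we can choose $k_0>d$ such that $t_k\ge s_{k-d}$ for $k\ge k_0$ and

$$2^bC_0\sum_{k\ge k_0}3^{-J_k}\le\frac12.\tag{11}$$

For $k\ge k_0$ we have $t_k/(48J_k)\ge s_{k-d}/96$ and $\psi'(s_{k-d}/96)\ge D^{-7}2^{k-d}$. Hence, with $C_1=2^dD^7$,

$$2^k\Big(t-\frac{t_k}{48J_k}\Big)\le C_1\psi(t)\quad\text{for all }t\ge0,\ k\ge k_0.\tag{12}$$

By Lemma 1 it suffices to treat a finite model. Take $Z$, $\delta$ and $f^*$ from Lemma 2, and choose $k_1\ge k_0$ such that $\Gamma_k$ is empty for $k>k_1$. Define $\delta^*(x,a)=0$ for $a=f^*(x)$, and $\delta^*(x,a)=\delta(x,a)$ otherwise.

Start with $f_{k_0-1}=f^*$ and $\rho_{k_0-1}=-\delta^*$, so that the expected total reward is $W_{k_0-1}=0$. For $k=k_0,\dots,k_1$ in turn, apply Lemma 3 to $f_{k-1}$ and $\rho_{k-1}$, with $\lambda=2^k$, $y=y_k$ and $J=J_k$. Denote the resulting objects by $H_k$, $B_k$, $f_k$ and $W_k$, and put $\rho_k=\rho_{k-1}+2^kr\mathbf 1_{B_k}$. At stage $k$ we have

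$$-\delta\le\rho_{k-1}\le2^kr,\qquad0\le W_{k-1}(x)\le2^kE_{x,f_{k-1}}R\le2^ku(x).\tag{13}$$

We first verify that

$$\Gamma_k\subset B_k.\tag{14}$$

By (13), $H_k\ge G_k-W_{k-1}$. The choice $\pi=f_{k-1}$, $\sigma=\infty$ gives $H_k(x)\ge2^kE_{x,f_{k-1}}R\ge W_{k-1}(x)$. Adding the two bounds, we get $H_k\ge G_k/2$, and (14) follows.

Next, (13) implies $H_k\le2^{k+1}u$. On the set $\{H_k\ge y_k/4\}$ we thus have $u\ge t_k/8$, and so $V\ge\varphi(t_k/8)\ge y_k/C_0$ by (5) and (7). By (7), this set is visited with probability at most $C_0V(x_0)/y_k$ under any policy. Summing (9) over the stages gives

$$W_{k_1}(x_0)\ge\sum_{k=k_0}^{k_1}\frac{y_k}{12J_k}P_{f_{k-1}}[B_k]-\frac{C_0}4V(x_0)\sum_{k\ge k_0}3^{-J_k}.\tag{15}$$

Now let $f=f_{k_1}$ and $\Lambda=\sum_k2^k\mathbf 1_{B_k}$. Then $\rho_{k_1}=\Lambda r-\delta^*$. By Lemma 2(b) and (14), $\delta\le\delta^*+\Lambda r=2\Lambda r-\rho_{k_1}$. Hence, by (8),

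$$Z(x_0)\le2E_{x_0,f}\sum_n\Lambda r-W_{k_1}(x_0).\tag{16}$$

Let $k^*$ be the largest $k$ for which the path visits $B_k$. If there is none, the sum in (16) vanishes. Otherwise $\Lambda\le2^{k^*+1}$ along the path, and (12) gives

$$2\sum_n\Lambda r\le2^{k^*+2}R\le4C_1\psi(R)+\frac{y_{k^*}}{12J_{k^*}}.\tag{17}$$

A path with $k^*=k$ enters $B_k$ without having visited $B_{k+1},\dots,B_{k_1}$. Since $f=f_{k-1}$ outside $B_k\cup\dots\cup B_{k_1}$, it follows that

$$P_{x_0,f}\{k^*=k\}\le P_{f_{k-1}}[B_k].$$

The first sum in (15) therefore covers the expectation of the last term in (17). Combining (15)–(17) and using (11), we obtain

$$2^{b+2}Z(x_0)\le2^{b+4}C_1E_{x_0,f}\psi(R)+\tfrac12V(x_0).$$

Also $u(x_0)\le\max_{f'\in F}E_{x_0,f'}\psi(R)$, since $\psi(t)\ge t$. As $V(x_0)$ is finite, Lemma 2(c) now gives (2) with $C=2^{k_0+b+2}+2^{b+5}C_1$. ∎

## 3. The series criterion

Call a model *simple* if it has at most two actions in each state, $\tau\equiv1$, $c\equiv0$ and $K=\{0\}$, and if $u^*(i)=\sup_fE_{i,f}N$ is finite and satisfies

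$$\lim_{n\to\infty}E_{i,f}\{u^*(X_n);\,N>n\}=0\quad\text{for all }i\in I,\ f\in F.\tag{18}$$

A simple model satisfies Assumptions 1–4 of [8]. The continuity conditions are trivial, state $0$ is reached from every state under every $f$, and (18) is Assumption 4 of that paper.

**Lemma 4.** *Suppose that Assumption 1 holds. Let $L_l\ge1$ and $m_l\ge2$, $l\ge1$, be integers with*

$$L_{l+1}\ge2m_lL_l,\qquad\sum_l2^{-m_l}<\infty,\qquad\sum_l2^{-m_l}\frac{\varphi(m_lL_l)}{m_l\psi(L_l)}=\infty.\tag{19}$$

*Then there is a simple model in which $\sup_fE_{i,f}\psi(N)<\infty$ for all $i$, even when randomised stationary policies are admitted, while $E_{0,\pi}\varphi(N)=\infty$ for some non-randomised policy $\pi$.*

**Proof.** Put $w_l=1/(m_l\psi(L_l))$. Then $w_1\le1/2$, and $w_{l+1}\le w_l/2$ by convexity. The process passes through rounds $l=1,2,\dots$ until it returns to $0$. Round $l$ has an entrance state $e_l$ and positions $(l,j)$, $0\le j\le m_l$. The transitions are as follows.

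- From $0$ the process moves to $e_1$ with probability $w_1$, and otherwise to $0$.
- From $e_l$ it moves to $(l,j)$ with probability $2^{-j-1}$ for $1\le j\le m_l$, and otherwise to $(l,0)$.
- In $(l,j)$ with $j\ge1$ there are two actions. The action *leave* leads to $(l,0)$. The action *run* starts a passage of exactly $L_l$ transitions through auxiliary states with one action each. The passage ends in $0$ with probability $1/m_l$, and otherwise in $(l,j-1)$.
- From $(l,0)$ the process moves to $e_{l+1}$ with probability $w_{l+1}/w_l$, and otherwise to $0$.

Fix a randomised stationary policy. Below, $M_1,M_2,M_3$ are constants that depend only on $\psi$. Let $Y_l$ be the number of runs in round $l$, and let $\alpha_j$ be the probability of choosing *run* in $(l,j)$. Conditionally on entering round $l$, we have for $n\ge1$

$$P\{Y_l\ge n\}\le\sum_{j=n}^{m_l}2^{-j-1}\alpha_{j-n+1}\le2^{1-n}P\{Y_l\ge1\}.$$

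Let $\gamma_l$ be the conditional probability that some run of round $l$ ends in $0$. Then $P\{Y_l\ge1\}\le m_l\gamma_l$. By (5) for $\psi$, the conditional expectation of $\psi(L_lY_l)$ is at most

$$\psi(L_l)\,m_l\gamma_l\sum_{n\ge1}n^{C_0}2^{1-n}=M_1\gamma_l/w_l.$$

From $e_h$, round $l\ge h$ is entered before the return to $0$ with probability $(w_l/w_h)\prod_{h\le v<l}(1-\gamma_v)$. Consequently

$$E_{e_h}\sum_{l\ge h}\psi(L_lY_l)\le\frac{M_1}{w_h}\sum_{l\ge h}\gamma_l\prod_{h\le v<l}(1-\gamma_v)\le\frac{M_1}{w_h}.$$

The number $\nu$ of rounds entered satisfies $P\{\nu>n\}\le2^{-n}$. By the first condition in (19),

$$N\le3\nu+\sum_lL_lY_l\le3\nu+2\max_lL_lY_l.$$

Hence $\psi(N)\le\psi(6\nu)+M_2\sum_l\psi(L_lY_l)$, and so

$$E_{e_h}\psi(N)\le M_3/w_h.\tag{20}$$

From any fixed state, the process reaches $0$ or the next entrance state in a bounded number of steps. Thus (20) proves the assertion on stationary policies, and also that $u^*$ is finite.

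To verify (18), note that $w_hu^*(e_h)\to0$ by (20), Jensen's inequality and the superlinearity of $\psi$. Fix $i$ and a later round $h$. For $n$ large, $N>n$ forces a visit to $e_h$ before step $n$. Such a visit has probability at most $w_h$ times a constant depending only on $i$. Moreover $u^*(X_n)\mathbf 1\{N>n\}$ is a supermartingale by (1). The upper limit in (18) is therefore $O(w_hu^*(e_h))$, and we let $h\to\infty$.

Finally, let $\pi$ run throughout round $l$ if the first position of that round is $(l,m_l)$, and let it leave at once otherwise. From $0$, round $l$ is entered before the return with probability at least $\eta w_l$, where $\eta=\prod_v(1-2^{-m_v-1})>0$. Consider the event that round $l$ starts in $(l,m_l)$, reaches $(l,0)$ and then moves to $0$. Its probability is at least

$$\eta w_l\,2^{-m_l-1}(1-1/m_l)^{m_l}\cdot\tfrac12\ge\eta w_l2^{-m_l}/16.$$

These events are disjoint, and $N\ge m_lL_l$ on the $l$th one. The last condition in (19) gives $E_{0,\pi}\varphi(N)=\infty$. ∎

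We now state the main result.

**Theorem 2.** *Suppose that Assumption 1 holds. Then the following statements are equivalent.*

(a) *Condition (3) holds.*

(b) *There is a constant $C$ such that (2) holds in every model for all $K$, $r$ and $i$.*

(c) *In every simple model in which $\sup_fE_{i,f}\psi(N)$ is finite for all $i$, the moment $E_{i,\pi}\varphi(N)$ is finite for all $i$ and $\pi$.*

**Proof.** Theorem 1 shows that (a) implies (b), and the choice $r\equiv1$ shows that (b) implies (c). Suppose that the series in (3) diverges for every $d$. By Lemma 4 it suffices to find sequences that satisfy (19).

Fix $d\ge4$. For the indices $k$ with $s_k\ge10$ put

$$L(k)=\lfloor s_k\rfloor,\qquad m(k)=\max\{d,\lceil t_{k+d}/L(k)\rceil\}.$$

We have $\psi(L(k))\le2^kL(k)$ and $m(k)L(k)\ge t_{k+d}$. Hence, by (5),

$$\frac{\varphi(m(k)L(k))}{m(k)\psi(L(k))}\ge\frac{2^d}{C_0}.\tag{21}$$

Further, $m(k)\le d+1+\tfrac{10}9t_{k+d}/s_k$ and $\tfrac{10}9\log2<1$. So $m(k)2^{m(k)}$ is at most a constant, depending on $d$, times $\exp(t_{k+d}/s_k)$. It follows that

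$$\sum_k\frac{2^{-m(k)}}{m(k)}=\infty.\tag{22}$$

Choose $b'$ with $s_{k+b'}\ge4s_k$ for all $k$. Say that two indices $k<k'$ *conflict* if $k'<k+b'm(k)$. If they do not conflict, then

$$L(k')\ge\tfrac9{10}4^{m(k)}s_k\ge2m(k)L(k).$$

From any finite set of indices, select an index $k$ with least $m(k)$, delete it together with all indices in conflict with it, and repeat. An index $k'$ deleted at this step has $m(k')\ge m(k)$ and $|k'-k|<b'm(k')$. The deleted terms of (22) therefore add up to at most

$$\sum_{m\ge m(k)}2b'm\cdot\frac{2^{-m}}m=4b'2^{-m(k)}.$$

By (22), there are thus finite conflict-free sets, arbitrarily far out, on which $\sum2^{-m(k)}$ is arbitrarily large. Each term is at most $2^{-d}\le d^{-2}$. After discarding terms, we may arrange that the sum lies between $d^{-2}$ and $2d^{-2}$.

Do this for $d=4,5,\dots$ in succession, and list the selected pairs $(L(k),m(k))$ in order. Place each set so far out that the first condition in (19) also holds between consecutive sets. Then $\sum_l2^{-m_l}\le2\sum_dd^{-2}<\infty$. By (21), the last series in (19) is at least $C_0^{-1}\sum_d2^dd^{-2}=\infty$. ∎

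We conclude with the most important special cases. Write $\ell(t)=\log\log(t+e^e)$.

**Theorem 3.** (a) *For each $p>1$ there is a constant $C_p$ such that, in every model,*

$$\sup_\pi E_{i,\pi}\frac{R^p}{\ell(R)^{p-1}}\le C_p\sup_{f\in F}E_{i,f}(R+R^p).$$

(b) *Let $p>1$. Suppose that $\varphi$ satisfies Assumption 1 and that $\varphi(t)\ell(t)^{p-1}/t^p\to\infty$, as is the case for $\varphi(t)=t+t^p$. Then there is a simple model with $\sup_fE_{i,f}N^p<\infty$ for all $i$ and $E_{0,\pi}\varphi(N)=\infty$ for some $\pi$.*

(c) *Let $\psi=\varphi$ satisfy Assumption 1 and let $a>0$. If $\varphi'(t)=(\log t)^a$ for large $t$, then the statements of Theorem 2 hold. If*

$$\varphi'(t)=t^{1/(\log\log\log t)^a}\quad\text{for large }t,$$

*then they hold if and only if $a\ge1$.*

**Proof.** For (a) and (b) take $\psi'(t)=1+t^{p-1}$, so that $s_k=(2^k-1)^{1/(p-1)}$.

(a) Take $\varphi'(t)=1+(t/\ell(t))^{p-1}$, which satisfies Assumption 1. Then $t_k=s_k\ell(t_k)$, and so $t_{k+1}/s_k\sim2^{1/(p-1)}\log k$. Thus (3) holds with $d=1$. By (5), $t^p/\ell(t)^{p-1}\le C_0\varphi(t)$, and Theorem 1 applies.

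(b) Since $\varphi(t_k)\le2^kt_k$, the hypothesis gives $t_k/\ell(t_k)=o(s_k)$. Hence $\ell(t_k)=O(\log k)$ and $t_{k+d}/s_k=o(\log k)$ for every $d$. So (3) fails, and the proof of Theorem 2 supplies the model.

(c) In the first case $t_k=\exp(2^{k/a})$ for large $k$, and (3) holds with $d=1$. In the second case $z_k=\log t_k$ solves $z/(\log\log z)^a=k\log2$ for large $k$. The mean value theorem gives, for $d\ge1$,

$$\log(t_{k+d}/t_k)\sim d\log2\cdot(\log\log k)^a.$$

If $a\ge1$, then $t_{k+2}/t_k\ge2\log k$ for large $k$, and (3) holds. If $a<1$, then $t_{k+d}/t_k=o(\log k)$ for every $d$, and (3) fails. ∎

**Remark.** For $r=\tau$ the variable $R$ adds up the mean holding times. Theorem 1 also holds, with another constant, for the actual time $T$ until the first return to $K$. To see this, insert after each transition an auxiliary state outside $K$ with a single action. Let this state record the next state and the holding time, a positive time being rounded up to a number $2^n$ with $n\in\mathbb Z$. Charge the rounded time in the auxiliary state and nothing elsewhere. The enlarged model is denumerable, it has the same stationary policies, and its total cost lies between $T$ and $2T$. The factor $2$ is absorbed by (5).

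The doubling condition is used in both directions of Theorem 2, and we make no assertion about functions that violate it.
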